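# Nonlinear ICA with Orthogonal Coordinate Transformations Is Identifiable When at Most One Source Density Is Smooth

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Independent Component Analysis (ICA) is identifiable only after the model class is restricted. Buchholz, Besserve and Schölkopf proved identifiability for conformal mixing functions. For the much larger class of orthogonal coordinate transformations (OCTs) they proved a local statement and conjectured that typical models are identifiable. We prove global identifiability for OCTs in every dimension $d\ge2$, without labels, analyticity or genericity of the mixing. If the source densities are locally absolutely continuous and positive on intervals, and at most one is of class $C^k$, then OCTs of class $C^{k+1}$ are identifiable. Unbounded supports require a growth bound on the true mixing. A single kink, as in the Laplace density, is enough. For positive densities on compact intervals the condition on the sources is also necessary. We further show that, even for smooth sources, an OCT is determined by the source and data distributions and its values on one face of the latent box. The proofs use a quasilinear wave equation that each recovered source satisfies on its own.

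## 1 Introduction

ICA asks whether independent sources $s\in\mathbb R^d$ can be recovered from the law of a mixture $x=f(s)$. For linear $f$ this is possible when at most one source is Gaussian [4]. For general $f$ it is impossible [10]. Between these extremes, identifiability is known for local isometries [9] and for conformal maps [3, Theorems 2 and 3].

Gresele et al. [8] proposed a weaker constraint, namely that the Jacobian has orthogonal columns. Such maps, the OCTs, form a nonparametric class in every dimension. The constraint excludes several standard spurious solutions [7, 8]. Buchholz, Besserve and Schölkopf [3, Theorem 4] proved *local* identifiability: two analytic one-parameter families of OCTs coincide if they start at the same map, generate the same distributions and agree near the whole boundary of the latent cube. They left global identifiability open and conjectured it for typical models, with a source class still to be specified.

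Two recent papers work with real analytic mixing. Simon, Frossard and De Vleeschouwer [12] obtain identifiability of OCTs under an additional hypothesis on the derivatives of the relative frame of any two maps in the class. Manring and Huang [11] need no orthogonality. They treat i.i.d. sources with a known, piecewise analytic density that has kinks. The idea that singularities of a density mark coordinate hyperplanes appears there and, earlier, in Barin-Pacela et al. [1], who recover quantized factors. We use this idea too. Without analyticity, however, a singularity constrains the unmixing only along one hypersurface. We show that orthogonality carries this information to the entire support.

The contributions are as follows.

- OCTs of class $C^{k+1}$ are identifiable if at most one source density is $C^k$ (Theorem 1). The source law need not be known, and the competing model may have any independent sources.
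- This condition is sharp. Two $C^k$ densities that are positive on compact intervals always admit an OCT with a spurious solution (Theorem 2 and Corollary 2).
- Whether or not the densities are smooth, labels on one coordinate slice determine an OCT (Theorem 3). This makes [3, Theorem 4] a global statement (Corollary 3).

Section 2 fixes the setting, Section 3 states the results, and Section 4 explains the rigidity behind them. All proofs are in the appendix.

## 2 Setting

Let $d\ge2$ and $k\in\{1,2,\dots,\infty\}$. Observations lie in a smooth $d$-dimensional Riemannian manifold $M$, for example an open subset of $\mathbb R^d$ or a submanifold of $\mathbb R^n$. We write $f_*\mathbb P$ for the law of $f(s)$ when $s\sim\mathbb P$.

**Definition 1 (OCT model).** A *$C^{k+1}$ OCT model* $(f,\mathbb P)$ consists of a product probability measure $\mathbb P$ on $\mathbb R^d$ and a $C^{k+1}$ diffeomorphism $f$ from an open neighbourhood of $\operatorname{supp}\mathbb P$ onto an open subset of $M$. We require that $f(\operatorname{supp}\mathbb P)$ is closed in $M$ and that the Gram matrix $G=(\langle\partial_if,\partial_jf\rangle)_{ij}$ is diagonal on $\operatorname{supp}\mathbb P$.

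Closedness is automatic if the support is compact or if $f$ maps onto $M$. Let $\mathcal S_{\rm reparam}$ consist of the maps $s\mapsto(g_1(s_{\pi(1)}),\dots,g_d(s_{\pi(d)}))$, where $\pi$ is a permutation and each $g_i\in C^1(\mathbb R)$ has nowhere vanishing derivative. These ambiguities are unavoidable for OCTs.

**Definition 2 (Identifiability).** A $C^{k+1}$ OCT model $(f,\mathbb P)$ is *identifiable* if, for every $C^{k+1}$ OCT model $(f',\mathbb P')$ with $f'_*\mathbb P'=f_*\mathbb P$, the map $f'^{-1}\circ f$ agrees on $\operatorname{supp}\mathbb P$ with an element of $\mathcal S_{\rm reparam}$.

Let $\mathcal P_{\rm ac}$ be the set of product measures whose $i$-th factor is concentrated on an interval $J_i$ and has there a positive density $p_i$ that is absolutely continuous on compact subintervals. The intervals may be unbounded. We include an endpoint in $J_i$ whenever these requirements allow it. At an excluded endpoint, $p_i$ may for instance vanish or blow up. Our source class is
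$$\mathcal P^k_{\rm OCT}=\{\mathbb P\in\mathcal P_{\rm ac}:\ p_i\in C^k(J_i)\text{ for at most one }i\}.$$

Laplace densities, their finite mixtures and the symmetric triangular density are not $C^1$. The density proportional to $e^{-|t|^\beta}$, $\beta>0$, is not $C^\infty$ unless $\beta$ is an even integer.

For the true mixing only, we assume that for some $K$
$$|\partial_if(s)|\le K(1+|s|)\,|\partial_jf(s)|\qquad\text{for all }i,j\text{ and }s\in\operatorname{supp}\mathbb P.\tag{G}$$
This holds for every OCT model with compact support, and for all conformal or bi-Lipschitz maps on any support.

**Table 1.** Overview of the results.

| Mixing | Sources | Side information | Conclusion |
|---|---|---|---|
| Conformal [3] | mild regularity, at most one Gaussian | none | identifiable |
| OCT [3] | uniform | initial map, values near all faces | unique among analytic deformations |
| OCT (Thm. 1) | at most one $C^k$ density | none | identifiable |
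| OCT (Thm. 2) | two positive $C^k$ densities on compact intervals | none | not always identifiable |
| OCT (Thm. 3) | any known law in $\mathcal P_{\rm ac}$ | values on one slice | globally unique |

## 3 Results for orthogonal maps

**Identifiability without labels.** The main result is an analogue of the linear theorem, with smooth densities in the role of Gaussians.

**Theorem 1.** *Let $(f,\mathbb P)$ be a $C^{k+1}$ OCT model with $\mathbb P\in\mathcal P_{\rm ac}$ that satisfies (G). Let $(f',\mathbb P')$ be any $C^{k+1}$ OCT model with $f'_*\mathbb P'=f_*\mathbb P$.*

1. *If $p_i\notin C^k(J_i)$, then one component of $f'^{-1}\circ f$ is, on $\operatorname{supp}\mathbb P$, a function of $s_i$ alone with nowhere vanishing derivative.*
2. *If $\mathbb P\in\mathcal P^k_{\rm OCT}$, then $(f,\mathbb P)$ is identifiable.*

The proof is in Appendices B to D. For example, every bi-Lipschitz $C^2$ OCT model with Laplace sources is identifiable.

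For compact $J$, the space $C^1(J)$ is a continuously embedded proper subspace of $W^{1,1}(J)$, so it is meagre by the open mapping theorem. Thus, for Baire typical log-densities in $W^{1,1}(J_i)$, *every* $C^2$ OCT is identifiable. This is a precise form of the conjecture in [3] in which no mixing function is exceptional.

A compactness argument extends the conclusion, approximately, to smoothed kinks and nearly orthogonal Jacobians. Let $\mathcal K_L$ be the set of $C^2$ diffeomorphisms of $\mathbb R^d$ for which $|f(0)|$, $\|Df\|_\infty$, $\|(Df)^{-1}\|_\infty$, $\|D^2f\|_\infty$ and the Lipschitz constant of $D^2f$ are at most $L$. The contrast of [8] is
$$C(f,\mathbb Q)=\int\Big(\sum_i\log|\partial_if|-\log|\det Df|\Big)\,d\mathbb Q .$$

**Corollary 1.** *Let $f_n,f_n'\in\mathcal K_L$, and let $\mathbb Q_n,\mathbb Q_n'$ be product probability measures with $\mathbb Q_n\to\mathbb P\in\mathcal P^1_{\rm OCT}$ weakly. Suppose that $C(f_n,\mathbb Q_n)$, $C(f_n',\mathbb Q_n')$ and the Prokhorov distance between $(f_n)_*\mathbb Q_n$ and $(f_n')_*\mathbb Q_n'$ tend to zero. Then for every compact $S\subset\operatorname{supp}\mathbb P$,*
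$$\inf_{g\in\mathcal S_{\rm reparam}}\ \sup_S\,|f_n'^{-1}\circ f_n-g|\to0 .$$

**Spurious solutions.** The spurious solutions of [3, Proposition 1] come from polar coordinates and do not extend to embeddings of the closed cube. The next result shows that regularity up to the boundary does not restore identifiability, even for uniform sources.

**Theorem 2.** *Let $k\in\{0,1,\dots,\infty\}$. Let $\mathbb P$ be a product probability measure, two of whose factors are supported on compact intervals and have positive $C^k$ densities there. Then there are $C^{k+1}$ OCT models $(f,\mathbb P)$ and $(f',\mathbb P)$ in $M=\mathbb R^d$, both satisfying (G), such that $f_*\mathbb P=f'_*\mathbb P$ and $f'^{-1}\circ f$ agrees with no element of $\mathcal S_{\rm reparam}$ on $\operatorname{supp}\mathbb P$.*

The proof is in Appendix E. The case $k=0$ shows that kinks do not help if the maps are merely $C^1$. Theorems 1 and 2 together give a characterization.

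**Corollary 2.** *Let $\mathbb P\in\mathcal P_{\rm ac}$ with all $J_i$ compact. Every $C^{k+1}$ OCT model with source law $\mathbb P$ is identifiable if and only if at most one $p_i$ is of class $C^k$.*

**From local to global identifiability.** When the densities are smooth, labels can take the place of singularities. One slice then determines all $d$ sources.

**Theorem 3.** *Let $(f,\mathbb P)$ and $(f',\mathbb P)$ be $C^2$ OCT models with $\mathbb P\in\mathcal P_{\rm ac}$ and $f_*\mathbb P=f'_*\mathbb P$, and let $f$ satisfy (G). Let $a\in J_1$ be different from the median of $s_1$. If $f=f'$ on $\{s\in\operatorname{supp}\mathbb P:s_1=a\}$, then $f=f'$ on $\operatorname{supp}\mathbb P$.*

The slice may be a face of the support. The median is excluded because reversing $s_1$ can fix that slice.

**Corollary 3.** *Let $\nu$ be the uniform law on $(0,1)^d$. Let $f,f':(0,1)^d\to M$ be $C^2$ diffeomorphisms onto their images with orthogonal Jacobian columns. If $f_*\nu=f'_*\nu$ and $f=f'$ within some distance $\varepsilon>0$ of the boundary, then $f=f'$.*

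Applied at each value of the deformation parameter, this gives [3, Theorem 4] for $C^2$ maps (the proof there also uses second derivatives). No connecting path, analyticity or initial map is needed. In particular, the disconnected spurious solutions that [3] could not exclude do not exist.

## 4 Relation to rigidity theory

Identifiability of conformal maps rests on Liouville's classification. OCTs form an infinite-dimensional family, and their rigidity here comes from combining orthogonality with independence. We describe the mechanism informally.

Let $\varrho$ be the observed density, and let $\tau$ be one recovered source, viewed as a function on $M$ and normalized to be uniform. By independence, the coordinate field $\partial/\partial\tau$ preserves $\varrho$. By orthogonality, this field equals $\nabla\tau/|\nabla\tau|^2$. Hence
$$\operatorname{Div}\Big(\varrho\,\frac{\nabla\tau}{|\nabla\tau|^2}\Big)=0.\tag{1}$$
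The other sources do not appear. With $n=\nabla\tau/|\nabla\tau|$, the principal symbol is proportional to $|\xi|^2-2(\xi\cdot n)^2$. So (1) is a quasilinear wave equation in which $\tau$ itself is time. A singularity of a source density reveals one level set of $\tau$ and, up to a constant factor, the normal derivative there. These are Cauchy data for (1).

A linear wave equation for infinitesimal deformations was found in [3], and (1) is its nonlinear counterpart. Equations of this kind were derived by Bordemann and Hoppe [2] for hypersurfaces whose normal speed depends on the area element. Our uniqueness proof is a relative energy argument in the manner of Dafermos [5] and DiPerna [6]. The energy method is applied to a different Jacobian constraint in [14].

## 5 Discussion

For sources in $\mathcal P_{\rm ac}$ with compact intervals $J_i$, Corollary 2 determines exactly when the conformal identifiability theorem extends to all OCTs. Unlike the conformal theorem, Theorem 1 does not cover several smooth non-Gaussian sources, and Theorem 2 shows that no theorem for the whole class can cover them all.

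Some questions remain. We do not know how far (G) can be weakened. Our converse does not treat smooth densities that vanish at the ends of their support or have unbounded support. Corollary 1 gives no rate, and a quantitative version would be a step towards finite sample guarantees.

# Appendix

Appendix A collects notation and preliminary facts. Appendix B obtains Cauchy data from a singularity, and Appendix C propagates them. Appendix D deduces the identifiability results. Appendix E constructs the spurious solutions.

## A Mathematical background

In Appendices A to C, $(f,\mathbb P)$ and $(f',\mathbb P')$ are as in Theorem 1. Put
$$I_i=\overline{J_i},\qquad B=\prod_iI_i,\qquad B'=\operatorname{supp}\mathbb P',\qquad \ell_i=\log p_i,\qquad h=f'^{-1}\circ f.$$
We write $s=(t,z)\in\mathbb R\times\mathbb R^{d-1}$ and denote the law of $z$ by $\mu$. From now on, gradients are Euclidean gradients in the latent coordinates.

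**Sobolev functions.** We use three standard facts. The class $W^{1,1}_{\rm loc}$ is invariant under $C^1$ diffeomorphisms. Its continuous elements obey the product and chain rules. They are also locally absolutely continuous on almost every line parallel to a coordinate axis.

**The competing sources.** The sets $f(B)$ and $f'(B')$ are closed, so both equal the support of the observed law. Thus $h$ is a $C^{k+1}$ diffeomorphism between neighbourhoods of $B$ and $B'$, with $h(B)=B'$ and $h_*\mathbb P=\mathbb P'$. It maps interior to interior and boundary to boundary. The product set $B'$ is connected and has interior points. Therefore $B'=\prod_jI_j'$ for nondegenerate closed intervals $I_j'$.

By change of variables, $\mathbb P'$ has a continuous positive density on $\operatorname{int}B'$ and no mass on the boundary. Integrating this density over a compact box in all but one variable shows that the marginal densities $q_j$ are continuous and positive on $\operatorname{int}I_j'$. With $m_j=\log q_j$ we get
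$$\sum_i\ell_i(s_i)=\sum_jm_j(h_j(s))+\log|\det Dh(s)|\qquad\text{on }\operatorname{int}B.\tag{2}$$
The last term is $C^k$ near $B$. Hence $\sum_jm_j(y_j)$ lies in $W^{1,1}_{\rm loc}(\operatorname{int}B')$. Integrating out the other variables again shows that each $m_j$, and so each $q_j$, is locally absolutely continuous on $\operatorname{int}I_j'$.

**Orthogonality.** The Gram matrices of the two models satisfy $G=Dh^\top(G'\circ h)Dh$. Consequently
$$Dh\,G^{-1}Dh^\top\ \text{ is diagonal on }B.\tag{3}$$

**Averaging.** The following lemma separates the singularities of the different terms in (2).

**Lemma 1.** *Let $u$ be $C^{k+1}$ near $(a,z^0)$ with $\nabla_zu(a,z^0)\ne0$, and let $m$ be continuous near $u(a,z^0)$. If $\chi$ is smooth and supported sufficiently close to $z^0$, then $t\mapsto\int m(u(t,z))\chi(z)\,dz$ is $C^k$ near $a$.*

*Proof.* Replace a suitable coordinate of $z$ by $u(t,z)$. This gives local coordinates $x$ with $x_1=u$ and an inverse $z=Z(t,x)$ that is jointly $C^{k+1}$. The integral becomes
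$$\int m(x_1)\,\chi(Z(t,x))\,|\det D_xZ(t,x)|\,dx.$$
The factor multiplying $m(x_1)$ is $C^k$ and has compact support in $x$, locally uniformly in $t$. ∎

## B Cauchy data from a singularity

For $a\in J_1$ and an index $j$, consider the following condition.

> **(C)** There are $b\in I_j'$ and a constant $\alpha\neq0$ such that $h_j=b$ and $\nabla h_j=\alpha e_1$ on $\{s\in B:t=a\}$. Moreover, $q_j$ has a finite positive limit at $b$, denoted $q_j(b)$.

**Proposition 1.** *If $p_1\notin C^k(J_1)$, then (C) holds for some $a\in J_1$ and some $j$.*

*Proof.* Choose $a\in J_1$ such that $\ell_1$ is not $C^k$ on any relative neighbourhood of $a$. Let $Y=\prod_{i\ge2}\operatorname{int}I_i$. We first show that the slice $\{t=a\}$ is mapped into a coordinate hyperplane. We then show that a nonconstant normal derivative would force $\ell_1$ to be $C^k$ near $a$.

**Step 1: The image of the slice.** We claim that for each $z\in Y$ there is $j$ with $\nabla_zh_j(a,z)=0$.

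Suppose that $a$ is an interior point and the claim fails at $z$. Integrate (2) against a smooth probability density supported near $z$. By Lemma 1, every term on the right becomes $C^k$ in $t$ near $a$. This contradicts the choice of $a$.

If $a$ is an endpoint, then $h(a,z)\in\partial B'$, so some $h_j(a,z)$ is an endpoint of $I_j'$. Then $h_j(a,\cdot)$ has an extremum at $z$, and the claim follows.

The index $j$ is unique because $D_zh$ has rank $d-1$. The sets $\{z\in Y:\nabla_zh_j(a,z)=0\}$ therefore form a finite partition of the connected set $Y$ into relatively closed subsets. So a single $j$ works on all of $Y$, and there
$$h_j(a,z)=b,\qquad\nabla h_j(a,z)=\alpha(z)e_1,\qquad\alpha(z)\ne0,\qquad\nabla_zh_l(a,z)\ne0\quad(l\ne j).$$
For $l\neq j$, the last property implies that $h_l(a,z)$ is interior to $I_l'$.

Fix $z\in Y$ and let $t\to a$ in (2). All terms other than $m_j(h_j)$ have finite limits, and $\alpha(z)\neq0$. Hence $m_j$ has a finite limit at $b$, also when $b$ is an endpoint. With this extension, (2) holds on $\{a\}\times Y$ as well.

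**Step 2: A functional equation.** The function $\alpha$ has constant sign. Suppose that it is not constant, and pick $z^0,z^1\in Y$ with $|\alpha(z^0)|<|\alpha(z^1)|$. Integrate (2) against a smooth probability density $\chi_0$ supported near $z^0$. Lemma 1 gives
$$\ell_1(t)=\int m_j(h_j(t,z))\chi_0(z)\,dz+R_0(t)\tag{4}$$
for $t\in J_1$ near $a$, with $R_0\in C^k$.

Let $g=h^{-1}$. Write its argument as $(v,w)$ with $v=y_j$ and $w=(y_l)_{l\neq j}$, and let $h(a,z^1)=(b,w^1)$. The map $z\mapsto(h_l(a,z))_{l\ne j}$ is a local diffeomorphism at $z^1$. Therefore $g_1(b,w)=a$ for $w$ near $w^1$, and
$$\partial_vg_1(b,w^1)=1/\alpha(z^1),\qquad\nabla_wg_i(b,w^1)\ne0\quad(i\ge2).$$
Evaluate (2) at $s=g(v,w)$ and integrate against a smooth probability density $\chi_1$ supported near $w^1$. Lemma 1 now gives
$$m_j(v)=\int\ell_1(g_1(v,w))\chi_1(w)\,dw+R_1(v)\tag{5}$$
for $v\in I_j'$ near $b$, with $R_1\in C^k$. Substituting (5) into (4) yields
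$$\ell_1=T\ell_1+R,\qquad(Tu)(t)=\iint u(\phi_{z,w}(t))\chi_0(z)\chi_1(w)\,dz\,dw,\tag{6}$$
where $\phi_{z,w}(t)=g_1(h_j(t,z),w)$ and $R\in C^k$.

Each $\phi_{z,w}$ fixes $a$, and $|\phi_{z^0,w^1}'(a)|=|\alpha(z^0)/\alpha(z^1)|<1$. Choose the supports of $\chi_0,\chi_1$, and then $\delta>0$, sufficiently small. Then $W=I_1\cap[a-\delta,a+\delta]$ lies in $J_1$, equation (6) holds on $W$, and $|\phi_{z,w}'|\le\theta<1$ on $W$. The maps $\phi_{z,w}$ take values in $I_1$, so they send $W$ into itself.

**Step 3: Summation along the contractions.** We iterate (6), as in the classical theory of local contractions [13]:
$$\ell_1=T^n\ell_1+\sum_{i<n}T^iR.$$
By continuity, $T^n\ell_1\to\ell_1(a)$ uniformly on $W$. So the series converges uniformly to $\ell_1-\ell_1(a)$.

For finite $1\le l\le k$, the chain rule gives, in the supremum norm on $W$,
$$\|(Tu)^{(l)}\|\le\theta^l\|u^{(l)}\|+C_l\sum_{1\le i<l}\|u^{(i)}\|.$$
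Thus the effect of $T$ on the vector $(\|u'\|,\dots,\|u^{(l)}\|)$ is bounded entrywise by a nonnegative triangular matrix of spectral radius $\theta$. It follows that $\sum_i\|(T^iR)^{(l)}\|<\infty$ for each such $l$. Hence $\ell_1\in C^k(W)$, a contradiction.

So $\alpha$ is constant. The identities in (C) extend from $\{a\}\times Y$ to the closed slice by continuity. ∎

## C Propagation of the Cauchy data

This appendix only uses that $f$ and $f'$ are $C^2$.

**Proposition 2.** *If (C) holds for some $a\in J_1$ and some $j$, then $h_j$ depends only on $t$ on $B$.*

*Proof.* We derive a weak form of (1), turn it into an exact energy identity, and apply Grönwall's inequality on compact cones. The test functions need not vanish on the lateral boundary of $B$, so no separate boundary condition is required.

**Step 1: Normalization.** Write $\sigma=h_j$, $p=p_1$, $\ell=\ell_1$ and $q=q_j$. Define on $B$
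$$U(s)=c_0\int_b^{\sigma(s)}q,\qquad F(t)=\int_a^tp,\qquad c_0=\frac{p(a)}{\alpha\,q(b)}.$$
Since $U$ is a strictly monotone function of $\sigma$, it suffices to prove $U=F$. By reflecting $t$, it is enough to treat $t\ge a$.

Let $O=\{s\in B:t\in\operatorname{int}I_1,\ \sigma(s)\in\operatorname{int}I_j'\}$. On $O$ and near the slice $\{t=a\}$, define the continuous, nowhere vanishing field
$$\xi=\frac{\nabla U}{p(t)}=\frac{c_0\,q(\sigma)\nabla\sigma}{p(t)}.$$
By (C), we have $U=F=0$ and $\xi=e_1$ on the slice.

Put $\gamma_l=G_{11}/G_{ll}$ and $\Gamma=\operatorname{diag}(1,\gamma_2,\dots,\gamma_d)$. The $\gamma_l$ are positive and $C^1$. Finally, set
$$\eta=\xi_1-1,\qquad r=\Big(\sum_{l\ge2}\gamma_l\xi_l^2\Big)^{1/2},\qquad N=\xi\cdot\Gamma\xi=(1+\eta)^2+r^2,\qquad A=\frac{\Gamma\xi}{N}.$$

**Step 2: The weak equation.** Call $\varphi\in C(B)$ *admissible* if it has compact support in $O$, belongs to $W^{1,1}_{\rm loc}(\operatorname{int}B)$, and satisfies $\nabla\varphi\in L^1(\mathbb P)$. On its support, $p(t)$ and $q(\sigma)$ are bounded above and away from zero.

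Both $\mathbb P$ and $\mathbb P'$ are product measures. Integrating first along $t$, respectively $y_j$, therefore gives
$$\int\partial_t\varphi\,dt\,d\mu=0,\qquad\int\frac{\partial_{y_j}(\varphi\circ h^{-1})}{q(y_j)}\,d\mathbb P'=0.\tag{7}$$
By (3), the vector $V=(Dh)^{-1}e_j$ is parallel to $G^{-1}\nabla\sigma$. Also $V\cdot\nabla\sigma=1$. Hence
$$V=\frac{\Gamma\nabla\sigma}{\nabla\sigma\cdot\Gamma\nabla\sigma}=\frac{c_0\,q(\sigma)}{p(t)}\,A.$$
Pulling back the second identity in (7) by $h$, and using $d\mathbb P=p\,dt\,d\mu$, we obtain
$$\int A\cdot\nabla\varphi\,dt\,d\mu=0\qquad\text{for all admissible }\varphi.\tag{8}$$

**Step 3: The energy identity.** The field $\xi$ lies in $W^{1,1}_{\rm loc}(\operatorname{int}B)$. On compact subsets of $O$,
$$|\nabla\xi|\le C\big(1+|p'(t)|+|q'(\sigma)|\big).$$
The right side is $\mathbb P$-integrable on these sets, because $t$ and $\sigma$ have densities $p$ and $q$. Thus $\chi\eta$ and $\chi\log N$ are admissible whenever $\chi$ is $C^1$ with compact support in $O$.

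Weak derivatives of $U$ commute, so $\partial_l(p\xi_1)=\partial_t(p\xi_l)$. For $l\ge2$ this reads $\partial_l\eta=\partial_t\xi_l+\ell'\xi_l$. It follows that
$$A\cdot\nabla\eta=A\cdot\partial_t\xi+\frac{\ell'r^2}{N}=\partial_t\big(\tfrac12\log N\big)+\rho,\qquad\rho=\frac1N\sum_{l\ge2}\big(\ell'\gamma_l-\tfrac12\partial_t\gamma_l\big)\xi_l^2.$$
Take $\varphi=\chi\eta$ in (8) and $\varphi=\frac12\chi\log N$ in the first identity of (7). The result is
$$\int\Big(e\,\partial_t\chi-\eta\sum_{l\ge2}A_l\partial_l\chi-\rho\chi\Big)dt\,d\mu=0,\qquad e=\frac12\log N-\frac{\eta(1+\eta)}{N}.\tag{9}$$

Taylor expansion gives $e=\frac12(\eta^2+r^2)+O((|\eta|+r)^3)$. So there is an absolute constant $\varepsilon_0>0$ such that $|\eta|+r\le\varepsilon_0$ implies
$$N\ge\tfrac12,\qquad e\ge\tfrac14(\eta^2+r^2),\qquad\frac{|\eta|\,r}{N}\le4e.\tag{10}$$

**Step 4: Compact cones.** Fix $t_1\in\operatorname{int}I_1$ with $t_1>a$. By (G), there is $K_1$ with $\gamma_l\le K_1^2(1+|z|^2)$ for $a\le t\le t_1$. Let $\omega(z)=\frac12\log(1+|z|^2)$. The Cauchy–Schwarz inequality gives
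$$\Big|\sum_{l\ge2}A_l\partial_l\omega\Big|\le\frac{K_1r}{N}.\tag{11}$$
For $n\in\mathbb N$, put $\psi(t,z)=n-4K_1t-\omega(z)$ and consider the bounded set
$$D=\{(t,z)\in B:\ a\le t\le t_1,\ \psi(t,z)>0\}.$$
Its sections shrink as $t$ increases. By continuity, there is a largest $t_*\in[a,t_1]$ such that $U=F$ on $D\cap\{t\le t_*\}$.

Suppose that $t_*<t_1$. Then the section of $D$ at $t_*$ is nonempty. Let $Z$ be its closure, which is compact. We claim that on $\{t_*\}\times Z$ we have $\xi=e_1$, and that $\sigma$ equals a constant $b_*$ at which $q$ is continuous and positive.

For $t_*=a$ this is (C). For $t_*>a$, the equality $U=F$ makes $\sigma$ constant on $\{t_*\}\times Z$. This set meets $\operatorname{int}B$, so $b_*\in\operatorname{int}I_j'$. Differentiating $U=F$ at earlier times and passing to the limit gives $\xi=e_1$.

In particular, $\partial_t\sigma\ne0$ on $\{t_*\}\times Z$. By compactness we can choose $0<\delta<t_1-t_*$ with two properties:

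- On $(t_*,t_*+\delta]\times Z$, the value of $\sigma$ is close to but different from $b_*$, so this set lies in $O$.
- On $[t_*,t_*+\delta]\times Z$, the field $\xi$ is continuous and $|\eta|+r\le\varepsilon_0$.

**Step 5: Conclusion.** Let $\psi_+=\max(\psi,0)$ and
$$E(t)=\int_Ze\,\psi_+^2\,d\mu,\qquad t_*\le t\le t_*+\delta.$$
This function is continuous and nonnegative, and $E(t_*)=0$. Use $\chi=\kappa(t)\psi_+^2$ in (9), with $\kappa\in C_c^\infty((t_*,t_*+\delta))$. In the sense of distributions,
$$E'=-\int_Z2\psi_+\Big(4K_1e-\eta\sum_{l\ge2}A_l\partial_l\omega\Big)d\mu-\int_Z\rho\,\psi_+^2\,d\mu.$$
The bracket is nonnegative by (10) and (11). Moreover, $|\rho|\le C(1+|\ell'(t)|)\,e$, and $\ell'$ is integrable on $[a,t_1]\subset J_1$. Therefore $E$ is absolutely continuous and
$$E'\le C(1+|\ell'|)E.$$

Grönwall's inequality gives $E=0$. The measure $\mu$ has full support in $\prod_{i\ge2}I_i$, so (10) and continuity yield $\xi=e_1$ on $D\cap\{t_*\le t\le t_*+\delta\}$. There $\partial_tU=p$, and hence $U=F$. This contradicts the choice of $t_*$.

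Thus $U=F$ on $D$. Since $n$ and $t_1$ were arbitrary and both functions are continuous, $U=F$ on $B\cap\{t\ge a\}$. ∎

## D Proofs of the identifiability results

We record a consequence of (3). Suppose that $h_j$ depends only on $s_i$. Then $\nabla h_j$ is a nonzero multiple of $e_i$ at every point of $B$. Since $G$ is diagonal, (3) gives
$$\partial_ih_l=0\quad\text{on }B\qquad\text{for all }l\ne j.\tag{12}$$

**Proof of Theorem 1.** After relabelling the sources, part 1 follows from Propositions 1 and 2 and the invertibility of $Dh$.

For part 2, we may assume that $p_1,\dots,p_{d-1}$ are not $C^k$. For each $i<d$, some component $h_{j(i)}$ depends only on $s_i$. The indices $j(i)$ are distinct because $Dh$ is invertible. By (12), the remaining component depends only on $s_d$. All these functions have nowhere vanishing derivative on the closed intervals $I_i$. Extending them affinely beyond finite endpoints gives an element of $\mathcal S_{\rm reparam}$. ∎

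**Proof of Corollary 1.** By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $f_n\to f$ and $f_n'\to f'$ in $C^2_{\rm loc}$, with $f,f'\in\mathcal K_L$. The inverses converge locally uniformly. Both observed laws then tend to $f_*\mathbb P$. Hence $\mathbb Q_n'\to\mathbb P':=(f'^{-1}\circ f)_*\mathbb P$, and $\mathbb P'$ is a product measure as a weak limit of product measures.

The integrands of the contrasts are uniformly bounded and converge locally uniformly. So $C(f,\mathbb P)=C(f',\mathbb P')=0$. By the equality case of Hadamard's inequality and continuity, $f$ and $f'$ have orthogonal columns on the respective supports. Condition (G) holds with $K=L^2$. Theorem 1 shows that $f'^{-1}\circ f$ agrees on $\operatorname{supp}\mathbb P$ with an element of $\mathcal S_{\rm reparam}$. Since $f_n'^{-1}\circ f_n\to f'^{-1}\circ f$ uniformly on $S$, the claim follows. ∎

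**Proof of Theorem 3.** Here $q_i=p_i$, and $h$ is the identity on the slice $\{t=a\}$. On the slice we therefore have $\nabla_zh_1=0$ and $\det Dh=\partial_th_1$. For $z$ in the interior of $\prod_{i\ge2}I_i$, letting $t\to a$ in (2) gives $|\det Dh(a,z)|=1$. By continuity and connectedness, (C) holds with $j=1$, $b=a$ and $\alpha=\pm1$.

By Proposition 2, $h_1$ is a strictly monotone function of $t$. It preserves the law of $s_1$ and fixes $a$. If it were decreasing, $a$ would be the median. So it is increasing, and comparing distribution functions gives $h_1=t$. By (12), the other components do not depend on $t$. They equal $s_2,\dots,s_d$ on the slice, and hence on all of $B$. ∎

**Proof of Corollary 3.** We may assume $\varepsilon<1$. Let $Q=[\varepsilon/2,1-\varepsilon/2]^d$. The maps agree on $\partial Q$ and outside $Q$. Subtracting the common contribution of the complement gives $f_*(\nu|_Q)=f'_*(\nu|_Q)$. Now apply Theorem 3 to the uniform law on $Q$, with $a=\varepsilon/2$. ∎

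## E Construction of spurious solutions

**Proof of Theorem 2.** We first choose a measure preserving map of a square, and then a mixing function adapted to it.

**Step 1: A flow on the square.** Let $\Psi_\varepsilon=(u,v)$ be the time-$\varepsilon$ flow on $\mathbb R^2$ of
$$X(x,y)=(\sin x\cos y,\ -\cos x\sin y).$$
The field is divergence free and tangent to the lines $x\in\pi\mathbb Z$ and $y\in\pi\mathbb Z$. So $\Psi_\varepsilon$ preserves the uniform law on $[0,\pi]^2$. It also commutes with the reflections in all these lines.

Consequently $u_y$ vanishes for $x\in\pi\mathbb Z$, where $u=x$. It also vanishes for $y\in\pi\mathbb Z$, because $u$ is even about these lines. In the same way $v_x$ vanishes on both families of lines. Both derivatives vanish at $\varepsilon=0$.

A smooth function that vanishes on a regular level set is smoothly divisible by the defining function. Applying this three times gives
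$$u_y=-\varepsilon\beta_1\sin x\sin y,\qquad v_x=\varepsilon\beta_2\sin x\sin y,$$
where $\beta_1,\beta_2$ are smooth in $(\varepsilon,x,y)$ and $2\pi$-periodic in $x$ and $y$. Differentiating at $\varepsilon=0$ shows that $\beta_1=\beta_2=1$ there. Fix $\varepsilon>0$ so small that $\beta_1,\beta_2,u_x,v_y$ are positive on $\mathbb R^2$, and write $\Psi=\Psi_\varepsilon$.

**Step 2: An adapted OCT.** The smooth metric $G_0=\operatorname{diag}(\beta_2u_x,\ \beta_1v_y)$ satisfies
$$\nabla u\cdot G_0^{-1}\nabla v=\frac{v_x}{\beta_2}+\frac{u_y}{\beta_1}=0.$$
Thus $D\Psi\,G_0^{-1}D\Psi^\top$ is diagonal.

By the uniformization theorem, $\mathbb R^2$ with any smooth Riemannian metric is conformally diffeomorphic to the Euclidean plane or the unit disc. So there is a smooth diffeomorphism $\Phi$ from $\mathbb R^2$ onto an open subset of $\mathbb R^2$ with $D\Phi^\top D\Phi=\lambda G_0$ for a positive function $\lambda$. In particular, $\Phi$ is an OCT. The inverse of the Gram matrix of $\Phi\circ\Psi^{-1}$ at $\Psi(x,y)$ is $\lambda^{-1}D\Psi\,G_0^{-1}D\Psi^\top$. Hence $\Phi\circ\Psi^{-1}$ is an OCT too.

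**Step 3: The given sources.** Let the two distinguished sources be $s_1$ and $s_2$. For $i=1,2$, let $F_i$ be $\pi$ times the distribution function of $s_i$ on its support. Extend $F_i$ to a $C^{k+1}$ diffeomorphism of $\mathbb R$, which is possible because the density is positive and $C^k$ on a compact interval. With $F=(F_1(s_1),F_2(s_2))$, define
$$f(s)=(\Phi(F),s_3,\dots,s_d),\qquad f'(s)=(\Phi(\Psi^{-1}(F)),s_3,\dots,s_d).$$

Both maps are $C^{k+1}$ OCTs. Since $(s_1,s_2)$ ranges over a compact set, both satisfy (G) and map the support onto a closed set. The vector $F$ is uniform on $[0,\pi]^2$, so $f_*\mathbb P=f'_*\mathbb P$.

The first component of $f'^{-1}\circ f$ is $F_1^{-1}(u(F_1(s_1),F_2(s_2)))$. Both $u_x$ and $u_y$ are nonzero in the open square, so this component depends on both $s_1$ and $s_2$. Hence $f'^{-1}\circ f$ agrees with no element of $\mathcal S_{\rm reparam}$ on the support. ∎
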